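# A short complexity proof for the ε-relaxation method on generalized networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the termination and complexity bounds of Tseng and Bertsekas for the ε-relaxation method. As in their work, the network has positive gains, the cost is separable, convex and co-finite, and a regularly feasible flow is assumed to exist. One cycle cancellation replaces the conformal realization theorem, one price estimate serves both phases, and the flow pushes are counted by following tokens. The resulting bounds are also sharper. With ε-scaling from a sufficiently large tolerance $\epsilon^0$ down to $\bar\epsilon$, and with the parameters of the method fixed, the sweep implementation makes $O\big((1+\ln(\epsilon^0/\bar\epsilon))\,\Gamma N(N+A)\big)$ iterations. Here $N$ and $A$ are the numbers of nodes and arcs, and $\Gamma$ is the gain-dependent constant of Tseng and Bertsekas, whose bound was quadratic in $\Gamma$. We also correct their explicit bound on price rises by a factor of 2, which an example shows to be necessary.

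## 1. Introduction

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with $N$ nodes and $A\ge1$ arcs. Arcs join distinct nodes, and each ordered pair of nodes carries at most one arc. Node $i$ has a supply $s_i$. Arc $(i,j)$ has a gain $\gamma_{ij}>0$ and a closed proper convex cost $f_{ij}:\Re\to\Re\cup\{\infty\}$, with left and right derivatives $f^-_{ij}$ and $f^+_{ij}$. The *surplus* of node $i$ under a flow vector $x$ is

$$g_i:=s_i+\sum_{\{j\mid (j,i)\in\mathcal A\}}\gamma_{ji}x_{ji}-\sum_{\{j\mid (i,j)\in\mathcal A\}}x_{ij},$$

and the problem is

$$\text{minimize }\sum_{(i,j)\in\mathcal A}f_{ij}(x_{ij})\qquad\text{subject to } g_i=0,\quad\forall\, i\in\mathcal N. \tag{P}$$

A flow vector is *feasible* if its cost is finite and all surpluses vanish. A flow vector $x$ and a price vector $p$ satisfy *ε-complementary slackness* (ε-CS) if

$$f_{ij}(x_{ij})<\infty,\qquad f_{ij}^-(x_{ij})-\epsilon\le p_i-\gamma_{ij}p_j\le f^+_{ij}(x_{ij})+\epsilon,\qquad\forall\,(i,j)\in\mathcal A .$$

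We make the two assumptions of [11]. Each $f_{ij}$ is *co-finite*: its derivatives tend to $\pm\infty$ as the flow tends to $\pm\infty$. There is also a *regularly feasible* flow, that is, a feasible $x$ with $f^-_{ij}(x_{ij})<\infty$ and $f^+_{ij}(x_{ij})>-\infty$ on every arc. Hence, given $\epsilon>0$ and any price vector $p^0$, there is a $K\ge0$ such that $p^0$ satisfies $K\epsilon$-CS with some feasible flow.

The ε-relaxation method computes a feasible flow that satisfies ε-CS with a price vector. It was developed for ordinary networks, first with linear costs (see [1] and the related method of [4]) and then with convex costs [2]. Tseng and Bertsekas [11] extended it to networks with gains, and Guerriero and Tseng [6] tested it further. Other algorithms treat the maximization of generalized flow [3], [7], [9], [12].

The main result of [11], its Prop. 7, concerns the sweep implementation. It gives $O(K\Gamma N)$ price changes and $O(K\Gamma N^2(1+\tilde A))$ flow pushes in the first phase, and $\Gamma$ times as many in the second. Here $\Gamma$ is defined in (1) below, $\tilde A$ is the largest number of arcs in a strongly connected component of an admissible graph, and $K$ should be read as $K+1$ when it is small. The proof, which is the only one we know, applies the conformal realization theorem and the classification of elementary supports from [8] to an auxiliary network. It then makes a separate estimate for the second phase. For the general method, it also treats the cyclic and acyclic parts of the admissible graph separately.

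Our proof needs none of these steps and quotes no result on network flows. It shows that *each* phase of the sweep implementation makes

$$O\big((K+1)\Gamma N\big)\ \text{price changes}\qquad\text{and}\qquad O\big((K+1)\Gamma(N^2+\tilde NA)\big)\ \text{pushes},$$

where $\tilde N\le\min\{N,1+\tilde A\}$ is the largest number of nodes in such a component. Since $A\le N^2$, this implies the result of [11]. As there, we count iterations rather than arithmetic operations, the parameter $\theta$ of the method is fixed in all $O(\cdot)$ estimates, and $\Gamma$ may be exponential in $N$. One explicit constant, in [11, Prop. 3], is too small by a factor of 2. We prove the corrected statement, and the $O(\cdot)$ bounds are unaffected.

Several ingredients are borrowed. Lemma 1 is essentially [11, Lemma 1]. It also follows from the decomposition theorem for generalized flows [3], [5], from which we take the idea of cancelling a cycle; for a similar extremal choice of flow, see [7, Lemma 2.7]. The summation of price inequalities, the charging of pushes to price changes at the ends of an arc, and the idea of Prop. 6 come from [11] and its predecessors. Our tokens extend an argument that [11] applies to acyclic graphs. Our contribution is the direct proof of Lemma 1, the use of one reference pair for both phases, and the accounting of the pushes.

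Section 2 states the method, Sect. 3 proves termination, and Sect. 4 treats the sweep implementation. Section 5 shows that the factor 2 is needed.

We use the following notation. Each arc $(i,j)$ gives two *edges*: a forward edge from $i$ to $j$ with gain $\gamma_{ij}$, and a backward edge from $j$ to $i$ with gain $1/\gamma_{ij}$. To *send* $\delta$ along the forward edge is to add $\delta$ to $x_{ij}$. To send it along the backward edge is to subtract $\delta/\gamma_{ij}$. In either case, for an edge $e$ with gain $\gamma_e$, the surplus of the tail falls by $\delta$ and that of the head rises by $\gamma_e\delta$.

Paths and cycles consist of edges. For a path $P$ with $\ell\ge0$ edges, let $\pi_k$ be the product of the first $k$ gains, so that $\pi_0=1$, and let $\gamma_P:=\pi_\ell$. Put $\Gamma_H:=\pi_0+\dots+\pi_\ell$ for a simple path $H$, and $\Gamma_C:=\pi_0+\dots+\pi_{\ell-1}$ for a simple cycle $C$ with a given starting node. To send $\delta$ *around* $C$ is to send $\pi_{k-1}\delta$ along its $k$th edge for each $k$. This changes only the surplus of the starting node, by $(\gamma_C-1)\delta$. Finally, let $\bar\gamma:=\max\{1,\max_{(i,j)}\gamma_{ij}\}$ and

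$$M:=\max_{C:\ \gamma_C<1}\frac{\Gamma_C}{1-\gamma_C},\qquad \Gamma:=\bar\gamma\,\max_H\,\{\Gamma_H+\gamma_HM\}. \tag{1}$$

The maxima range over simple cycles and simple paths, and $M:=0$ if no cycle has gain below 1.

## 2. The ε-relaxation method

Fix $\epsilon>0$ and $\theta\in(0,1)$, and let $(x,p)$ satisfy ε-CS. For an arc $(i,j)$, write $\tau:=p_i-\gamma_{ij}p_j$. Its forward edge is *admissible* if $\tau>f^+_{ij}(x_{ij})+\theta\epsilon$, and its backward edge is admissible if $\tau<f^-_{ij}(x_{ij})-\theta\epsilon$. (In [11] the arc is then called active or inactive, respectively.) At most one edge of each arc is admissible. The admissible edges form the *admissible graph* $\mathcal G^*$.

By co-finiteness, the minimizers of $f_{ij}(\xi)-\tau\xi$ form a nonempty compact interval $[a,b]$. The *margin* of an admissible edge is $b-x_{ij}$ if the edge is forward, and $x_{ij}-a$ if it is backward.

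**Proposition 1.** *The margin of an admissible edge is positive. Moving the arc flow in the direction of the edge by at most the margin preserves ε-CS and creates no admissible edge. Moving it by the whole margin makes the edge inadmissible.*

*Proof.* By symmetry, take a forward edge. Since $f_{ij}^+(x_{ij})<\tau$, we have $x_{ij}<b$. For $x_{ij}<\xi\le b$, convexity gives $f_{ij}(\xi)<\infty$ and

$$f^-_{ij}(\xi)\le\tau\le f^+_{ij}(x_{ij})+\epsilon\le f^+_{ij}(\xi)+\epsilon .$$

So ε-CS holds at $\xi$, and the backward edge is not admissible there. The last assertion follows from $f^+_{ij}(b)\ge\tau$. □

The method starts from any pair satisfying ε-CS; denote the initial price vector by $p^0$. In the *first phase*, it performs up iterations at nodes of positive surplus until there are none.

**Up iteration at a node $i$ with $g_i>0$**

*Step 1.* If no admissible edge leaves $i$, raise $p_i$ as far as ε-CS allows (a *price rise*) and exit. Otherwise choose an admissible edge $e$ from $i$ to some node $j$, and perform either Step 2 or Step 3.

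*Step 2 (arc push).* Send along $e$ the largest amount that respects its margin and keeps $g_i\ge0$.

*Step 3 (cycle push).* Choose a simple cycle of $\mathcal G^*$ that starts with $e$. Send around it the largest amount that respects all its margins and keeps $g_i\ge0$.

A push is *saturating* if it uses up some margin. The choice between Steps 2 and 3 is restricted only by the following rule, so that the method of [11, Sect. 2] and the variants in its footnote are all covered.

**Cycle rule.** Step 3 is compulsory if $e$ lies on a cycle of $\mathcal G^*$, there has been an iteration at $j$, and the latest such iteration and all iterations since were nonsaturating pushes.

Replacing $x$, $p$, $s$, $f_{ij}(\xi)$ by $-x$, $-p$, $-s$, $f_{ij}(-\xi)$ gives the *mirror problem*. This substitution preserves the gains, feasibility and ε-CS, and it reverses the sign of every surplus. The *second phase* applies the procedure of the first phase to the mirror problem. Its price rises are *price drops* for (P).

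Call a push *deleting* if it removes an edge from $\mathcal G^*$. The description above and Prop. 1 give three facts about up iterations.

1. They preserve ε-CS, and only a price rise can add an edge to $\mathcal G^*$.
2. A nonnegative surplus stays nonnegative. Hence, in the first phase, a node of negative surplus still has its initial price. Also, in the second phase, the mirror problem never has a negative surplus.
3. A nonsaturating push at $i$ leaves $g_i=0$. Every nondeleting push is nonsaturating.

By facts 1 and 2, if both phases end, the final flow is feasible and satisfies ε-CS with the final prices. For the resulting bound on the duality gap, see [10] and [11, Prop. 5].

## 3. Termination of the method

From now on, fix $K\ge0$ and a feasible flow $x^0$ such that $(x^0,p^0)$ satisfies $K\epsilon$-CS. We bound the price changes first and the pushes afterwards.

**Proposition 2.** *Every price change has magnitude at least $(1-\theta)\epsilon/\bar\gamma$.*

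*Proof.* Raising $p_i$ tightens only the ε-CS inequalities that correspond to edges leaving $i$, each at a rate of at most $\bar\gamma$. When none of these edges is admissible, each such inequality has slack at least $(1-\theta)\epsilon$. The same argument applies to the mirror problem. □

Given a flow vector $x$, say that an edge *points to* a flow vector $z$ if sending a small amount along it moves the flow of its arc from $x_{ij}$ closer to $z_{ij}$.

**Lemma 1.** *Let $x$ be a flow vector and let $g_u>0$. Among the edges pointing to $x^0$ there is a simple path $H$ from $u$ to a node $t$ such that either $g_t<0$, or $t$ lies on a simple cycle $C$ of such edges with $\gamma_C<1$.*

*Proof.* Consider the flow vectors that lie between $x$ and $x^0$ on every arc and have no positive surplus; $x^0$ is one of them. Choose such a vector $z$ that differs from $x$ on the fewest arcs. Let $E$ be the set of edges pointing to $z$. They all point to $x^0$ as well.

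Every simple cycle in $E$ has gain below 1. Otherwise its reverse has gain at most 1. Starting from $z$, we could then send flow around the reverse, increasing no surplus, until one more arc agreed with $x$. This contradicts the choice of $z$.

We obtain $z$ from $x$ by sending a positive amount along each edge of $E$, and this leaves no positive surplus. So some edge of $E$ leaves $u$, and any node that $E$ enters but does not leave has negative surplus under $x$. Follow edges of $E$ from $u$ until the walk either cannot continue or repeats a node, and call the last node $t$. □

**Lemma 2.** *Let $(x,p)$ satisfy ε-CS, and suppose that $p_t\le p^0_t$ whenever $g_t<0$. Then every node $u$ with $g_u>0$ satisfies*

$$p_u\le p_u^0+B,\qquad\text{where } B:=2(K+1)\epsilon\,\Gamma/\bar\gamma .$$

*Proof.* Put $d:=p-p^0$ and $\eta:=(K+1)\epsilon$. If $x_{ij}<x^0_{ij}$, then

$$p_i-\gamma_{ij}p_j\le f^+_{ij}(x_{ij})+\epsilon\le f^-_{ij}(x^0_{ij})+\epsilon\le p_i^0-\gamma_{ij}p^0_j+\eta ,$$

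so $d_i-\gamma_{ij}d_j\le\eta$. If $x_{ij}>x^0_{ij}$, then symmetrically $d_j-d_i/\gamma_{ij}\le\eta/\gamma_{ij}$. Thus every edge $e$ from $v$ to $w$ that points to $x^0$ satisfies

$$d_v-\gamma_ed_w\le(1+\gamma_e)\eta. \tag{2}$$

Take $H$ and $t$ from Lemma 1. Multiply (2) for the $k$th edge of $H$ by $\pi_{k-1}$ and add, to get

$$d_u-\gamma_Hd_t\le\eta\sum_k(\pi_{k-1}+\pi_k)\le2\eta\,\Gamma_H .$$

If $g_t<0$, then $d_t\le0$. Otherwise, the same sum around $C$, whose gain is below 1, gives $(1-\gamma_C)d_t\le2\eta\,\Gamma_C$. In both cases $d_t\le2\eta M$, so $d_u\le2\eta(\Gamma_H+\gamma_HM)\le B$. □

Define

$$R:=\frac{4(K+1)\Gamma}{1-\theta},\qquad D:=A(2R+1).$$

**Proposition 3.** *Each node undergoes at most $R/2$ price rises and at most $R$ price drops. Each phase contains at most $D$ deleting pushes.*

*Proof.* In the first phase, fact 2 gives the hypothesis of Lemma 2. Any increase of $p_u$ that preserves ε-CS leaves $g_u>0$, so the new price is at most $p^0_u+B$. Hence price rises are finite, and $p^0_u\le p_u\le p^0_u+B$ throughout the phase.

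In the second phase, apply Lemma 2 to the mirror problem, with the reference pair $(-x^0,-p^0)$. Its hypothesis is vacuous by fact 2. So $p_u\ge p_u^0-B$ after every drop at $u$.

Thus $p_u$ rises by at most $B$ in total and then drops by at most $2B$. Dividing by the increment in Prop. 2 gives the first assertion.

After a push deletes an edge of an arc, that arc has no admissible edge until the price of one of its two ends changes. Each arc therefore loses an edge to a push at most $2R+1$ times in a phase. □

Cut the sequence of iterations of a phase after each price change and after each deleting push. Call the resulting blocks *stages*.

**Proposition 4.** *A stage contains at most $N(N-1)$ arc pushes and at most $N$ cycle pushes.*

*Proof.* All iterations of a stage begin with the same graph $\mathcal G^*$, and all except possibly the last are nonsaturating pushes.

Put one token on each node at the start of the stage. At an arc push from $i$ to $j$, move all tokens on $i$ to $j$. At a cycle push at $i$, discard all tokens on $i$. Before the last iteration, a node loses its tokens only when its surplus becomes zero, and its surplus increases only when it receives tokens. So every node of positive surplus holds a token, and every push moves or discards at least one.

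No token visits a node twice. Indeed, suppose that its first repeated visit is to $j$, by an arc push along $e$. Its route from $j$ back to $j$ is a cycle of $\mathcal G^*$ containing $e$. There has also been an iteration at $j$ in this stage, since the token left $j$. The cycle rule therefore forbids this arc push.

Hence each of the $N$ tokens moves at most $N-1$ times and is discarded at most once. □

Since $\mathcal G^*$ has at most $A$ edges, at most $A$ stages with pushes occur between two price changes. This recovers the bounds $N^2A$ and $NA$ of [11, Prop. 4]. Counting the stages of a whole phase gives a better total.

**Proposition 5.** *The method terminates with a feasible flow and a price vector that satisfy ε-CS. Each phase makes $O((K+1)\Gamma N)$ price changes, $O((K+1)\Gamma N^2(N+A))$ arc pushes and $O((K+1)\Gamma N(N+A))$ cycle pushes.*

*Proof.* By Prop. 3, a phase has at most $NR$ price changes and at most $1+NR+D$ stages. Apply Prop. 4. □

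## 4. Complexity of the sweep implementation

By a *component* we mean a strongly connected component of $\mathcal G^*$. The sweep implementation of [11] restricts the up iterations of both phases in two ways.

(a) A node $i$ may be selected only if every node of positive surplus that can reach $i$ in $\mathcal G^*$ lies in the component of $i$.

(b) Step 3 is used whenever the chosen edge lies on a cycle of $\mathcal G^*$.

Let $\tilde N$ and $\tilde A$ be the largest numbers of nodes and of edges in any component that occurs during the run. A component with $n\ge2$ nodes has at least $n$ edges, so $\tilde N\le1+\tilde A$.

**Proposition 6.** *In the sweep implementation, suppose that a nonsaturating push is made at a node $i$ whose component has node set $S$. Then $g_i$ remains zero for as long as no price changes and $S$ remains strongly connected.*

*Proof.* Let $U$ be the set of nodes outside $S$ that can reach $S$ when $i$ is selected. By (a), no node of $U$ has positive surplus. No admissible edge enters $U$ from outside, and every admissible edge that enters $S$ from outside starts in $U$.

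Until the next price change, edges can only disappear. So the surpluses in $U$ do not change, and no arc push enters $S$ from outside. By (b), no arc push joins two nodes of $S$ while $S$ is strongly connected. Cycle pushes at other nodes do not affect $g_i$. □

**Proposition 7.** *Suppose that the initial price vector satisfies $K\epsilon$-CS with some feasible flow. Then each phase of the sweep implementation makes at most $NR=O((K+1)\Gamma N)$ price changes and at most*

$$N(1+NR)+(\tilde N+1)D=O\big((K+1)\Gamma(N^2+\tilde NA)\big)$$

*pushes. In particular, each phase makes $O((K+1)\Gamma N^2(1+\tilde A))$ pushes.*

*Proof.* By Prop. 3, there are at most $NR$ price changes and at most $D$ deleting pushes.

By Prop. 6, two successive nondeleting pushes at a node are separated by a price change or by a deleting push that splits the component of that node. Charge the later push to such an event. A price change is charged at most once by each of the $N$ nodes. A deleting push splits at most one component, so it is charged at most $\tilde N$ times. Including the first one at each node, there are at most $N+N^2R+\tilde ND$ nondeleting pushes.

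The last assertion follows from $A\le N^2$ and $\tilde N\le1+\tilde A$. □

For *ε-scaling*, fix $\rho>1$. Choose $\epsilon^0\ge\bar\epsilon>0$ such that the initial prices satisfy $\epsilon^0$-CS with some feasible flow. Run the method with $\epsilon=\epsilon^0,\epsilon^0/\rho,\epsilon^0/\rho^2,\dots$ until a run with $\epsilon\le\bar\epsilon$ is completed. Each run after the first starts from the final prices of its predecessor and from any flow satisfying ε-CS with them. For example, one may minimize $f_{ij}(\xi)-(p_i-\gamma_{ij}p_j)\xi$ on each arc.

The final flow of the preceding run serves as $x^0$, so Prop. 7 applies to every run with $K=\rho$. There are $1+\lceil\log_\rho(\epsilon^0/\bar\epsilon)\rceil$ runs. For fixed $\rho$ and $\theta$, and with $\tilde N$ taken over all runs, the totals over both phases are

$$O\big((1+\ln(\epsilon^0/\bar\epsilon))\,\Gamma N\big)\ \text{price changes},\qquad O\big((1+\ln(\epsilon^0/\bar\epsilon))\,\Gamma(N^2+\tilde NA)\big)\ \text{pushes}.$$

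The bound in the abstract follows from $\tilde N\le N$.

## 5. An example on the number of price rises

Proposition 3 of [11] states the bounds $(K+1)\Gamma/(1-\theta)$ for price rises and $(1+\Gamma)(K+1)\Gamma/(1-\theta)$ for price drops at each node.

The second bound follows from our analysis. If some cycle has gain below 1, then $M\ge1$. Taking for $H$ a single edge of gain at least 1 gives $\Gamma\ge3$, so $R$ is at most the stated bound. If no cycle has gain below 1, then Lemma 1, applied to the mirror problem, shows that the second phase is empty.

The first bound is half of ours, and it is false as stated. Inequality (12) of [11] counts each node of a path once, whereas a node at which two arcs of the path start contributes twice. The following example exploits this.

Let $m$ and $K$ be positive integers and let $\epsilon=1$. Take four nodes with supplies $(0,2,m,-3)$ and three arcs:

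| arc | gain | cost |
|---|---|---|
| $(2,1)$ | $1$ | $\xi^2/2$ |
| $(3,2)$ | $1/m$ | $-K\xi$ on $[-2m,0]$, and $\infty$ elsewhere |
| $(3,4)$ | $1/m$ | $K\xi$ on $[0,3m]$, and $\infty$ elsewhere |

The graph is a tree, so $M=0$. We have $\bar\gamma=1$, and $\Gamma=m+3$ is attained by the path $1,2,3,4$. The flow $(x^0_{21},x^0_{32},x^0_{34})=(0,-2m,3m)$ is regularly feasible and satisfies $K$-CS with $p^0=0$.

Start from $x=0$ and $p=0$, which satisfy 1-CS. An iteration at node 3 raises $p_3$ to $K+1$. Now suppose that $x=0$ and $p_1=p_2=r$ for an integer $r$ with $0\le r\le m(2K+1)$. The backward edge of $(3,2)$ is not admissible, since $K+1-r/m\ge-K$. Moreover, ε-CS on that arc permits $p_2\le m(2K+2)$. The method may therefore make the following four iterations.

1. Node 2 raises its price to $r+1$, the limit set by arc $(2,1)$.
2. Node 2 pushes one unit, the whole margin, to node 1.
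3. Node 1 raises its price to $r+1$.
4. Node 1 pushes the unit back.

We are then in the same state with $r+1$ in place of $r$. So node 2 undergoes at least $m(2K+1)+1$ price rises. For $m=10$, $K=4$ and $\theta=1/5$, this number is 91, while $(K+1)\Gamma/(1-\theta)=81.25$. As $m,K\to\infty$ and $\theta\to0$, the ratio of the two quantities tends to 2. Hence the bound $R/2=2(K+1)\Gamma/(1-\theta)$ of Prop. 3 is valid for no constant smaller than 2.
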